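# Robustness Guarantees for Gaussian Processes from a Single Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardelli, Kwiatkowska, Laurenti and Patane bounded the posterior probability that the prediction of a Gaussian process drops by more than $\delta$ somewhere in a cube around a test point. Their proof rests on two general theorems, the Borell-TIS inequality and Dudley's entropy bound. We give a short proof that uses neither. It consists of one union bound over nested grids, and the only Gaussian estimate it needs is the scalar tail bound $e^{-u^2/2}$. The first grid is chosen according to the size of the deviation, which gives the exact variance in the exponent without concentration of measure. The hypotheses are unchanged, and the constant 12 in the original statement improves to 8.

## Introduction

A Bayesian model used in a safety-critical system should come with a guarantee that small input perturbations are unlikely to change its prediction much. For Gaussian processes (GPs), Theorem 1 of (Cardelli et al. 2019) provides such a guarantee. It holds simultaneously for all perturbations in a cube and has the form $e^{-\eta^2/(2\xi)}$. Here $\xi$ is the largest variance of the change in prediction, and $\eta$ is what remains of the tolerance $\delta$ after subtracting a mean term and an entropy integral.

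The original proof has three ingredients. The Borell-TIS inequality shows that the supremum of the process concentrates around its expectation (Adler and Taylor 2007). Dudley's theorem, proved by chaining, bounds that expectation through covering numbers (Dudley 1967). Finally, the covering numbers of the cube are estimated. The first ingredient is the deepest: it is usually derived from Gaussian isoperimetry, a logarithmic Sobolev inequality, or an interpolation or stochastic calculus argument. It also appears to be needed, because the usual tail form of chaining puts a larger multiple of $\xi$ in the exponent.

In this paper we show that it is not needed. The most basic form of chaining, on regular subdivisions of the cube, proves the whole theorem if it is started at the right level. Our contributions are as follows:

- We give a complete elementary proof of the safety bound of Cardelli et al., with no concentration inequality and no estimate of an expected supremum. Their invariance bound follows as well.
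- The same proof lowers the constant from 12 to 8, and allows the entropy integral to be replaced by a smaller closed-form term.

**Why is a union bound enough?** Controlling a larger deviation requires a finer grid. However, a larger deviation also pays for more grid points, as the next example shows.

**Example 1.** Let $M\ge2$ be an integer, $h=\sqrt{\ln M}$ and $t>0$. Take $M^\ell$ standard Gaussian variables with arbitrary dependence. The probability that one of them exceeds $t+2h$ is at most

$$M^\ell e^{-(t+2h)^2/2}=e^{-t^2/2}\,e^{\ell h^2-2th-2h^2}.$$

This is at most $e^{-t^2/2}$ whenever $\ell\le 2+2t/h$. A fixed shift of the threshold therefore pays for a number of points that is exponential in $t$. On so fine a grid, the fluctuations between grid points cost only another fixed shift.

### Related Work

The combination of the Borell-TIS inequality with an entropy bound remains the standard way to prove estimates of this form in machine learning; see (Lederer, Umlauft, and Hirche 2019; Flynn et al. 2026). In (Tebbe et al. 2024) the entropy bound is replaced by a sampled median of the supremum, but the Borell-TIS inequality is retained.

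The techniques used here are classical. Chaining along nested grids goes back to Kolmogorov. The closest precursor of our argument is Fernique's inequality for GPs on a cube (Fernique 1975), which also uses a union bound over grids with a free integer base, and which has an inflated variance in the exponent. Adapting the mesh to the threshold is the idea behind the sharp tail estimates of (Berman 1985; Talagrand 1994), which carry a prefactor that grows with the threshold. Chains that start at a level depending on the required confidence appear in (Dirksen 2015). A dyadic chaining bound with a free resolution parameter is applied to GP posteriors in (Wang et al. 2026, Lemma 7).

What we add is a choice of base, starting level and thresholds for which the union bound gives exactly $e^{-\eta^2/(2\xi)}$, for every $\eta>0$ and in every dimension. We are not aware of an earlier proof of the theorem that avoids Gaussian concentration.

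## Problem Formulation

Let $(\mathbf z(x),\,x\in\mathbb R^m)$ be a GP with values in $\mathbb R^n$, conditioned on a dataset $\mathcal D$. All probabilities and moments below refer to this posterior, which is again Gaussian. Fix a hyper-cube $T\subseteq\mathbb R^m$ of side $D>0$, a test point $x^*\in T$ and a tolerance $\delta>0$. Cardelli et al. pose two problems.

**Problem 1 (Probabilistic Safety).** For $i\in\{1,\dots,n\}$, bound

$$\phi_1^i(x^*,T,\delta\mid\mathcal D)=P\big(\exists x\in T:\ \mathbf z^{(i)}(x^*)-\mathbf z^{(i)}(x)>\delta\big).$$

**Problem 2 (Probabilistic Invariance).** Bound

$$\phi_2(x^*,T,\delta\mid\mathcal D)=P\big(\exists x\in T:\ \|\mathbf z(x^*)-\mathbf z(x)\|_1>\delta\big).$$

As in their work, the process on $T$ is assumed separable, so that these probabilities are well defined. Thus there is a countable set $S\subseteq T$ such that, almost surely, every value of $\mathbf z$ on $T$ is a limit of values of $\mathbf z$ on $S$. Both events are defined by strict inequalities, so their probabilities are unchanged if $x$ ranges over $S$ only.

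## Theoretical Results

Split the change in prediction into its mean and a zero-mean GP:

$$\mathbf z(x^*)-\mathbf z(x)=\mu^o(x^*,x)+X(x).$$

For each component $i$, define

$$d^{(i)}(x_1,x_2)=\sqrt{\mathbb E\big[(X^{(i)}(x_1)-X^{(i)}(x_2))^2\big]},$$

$$\Delta^{(i)}=\sup_{x_1,x_2\in T}d^{(i)}(x_1,x_2),\qquad \xi^{(i)}=\sup_{x\in T}\operatorname{Var}X^{(i)}(x).$$

We make the same regularity assumption as Cardelli et al.: for some $K^{(i)}>0$,

$$d^{(i)}(x_1,x_2)\le K^{(i)}\|x_1-x_2\|_2\qquad\text{for all }x_1,x_2\in T.\tag{1}$$

Since $X(x^*)=0$ and $T$ has Euclidean diameter $\sqrt m\,D$, we have

$$\sqrt{\xi^{(i)}}=\sup_{x\in T}d^{(i)}(x^*,x)\le\Delta^{(i)}\le\sqrt m\,K^{(i)}D.\tag{2}$$

The entropy integral in their bound is

$$J^{(i)}=\int_0^{\Delta^{(i)}/2}\sqrt{m\ln\Big(\frac{\sqrt m\,K^{(i)}D}{z}+1\Big)}\;dz.$$

We need one fact about Gaussian variables. If $W$ is Gaussian with mean zero and variance at most 1, then for $u>0$ Markov's inequality gives

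$$P(W>u)\le e^{-u^2}\,\mathbb E[e^{uW}]\le e^{-u^2/2}.\tag{3}$$

Theorem 1 of (Cardelli et al. 2019) is the case $c=12$ of the following statement.

**Theorem 1.** *Let $c\ge8$ and $i\in\{1,\dots,n\}$, and suppose that*

$$\eta_i=\delta-\sup_{x\in T}\mu^{o,(i)}(x^*,x)-cJ^{(i)}>0.$$

*Then*

$$\phi_1^i(x^*,T,\delta\mid\mathcal D)\le e^{-\eta_i^2/(2\xi^{(i)})},$$

*where the right-hand side is read as $0$ if $\xi^{(i)}=0$.*

*Proof.* We drop the index $i$ and write $\sigma=\sqrt\xi$. By separability and the definition of $\eta$,

$$\phi_1\le P\Big(\sup_{x\in S}X(x)>\eta+8J\Big).$$

If $\sigma=0$, then $X$ vanishes on $S$ almost surely and we are done. Otherwise, put

$$b=\Big\lceil\frac{2\sqrt m\,KD}{\sigma}\Big\rceil,\qquad h=\sqrt{m\ln b}.$$

By (2), we have $b\ge2$, and the range of integration in $J$ contains $(0,\sigma/2]$. On that interval the integrand is at least $h$, so $8J\ge4\sigma h$. It is therefore enough to prove that

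$$P\Big(\sup_{x\in S}X(x)>\sigma(t+4h)\Big)\le e^{-t^2/2}\qquad\text{for all }t>0,\tag{4}$$

and then take $t=\eta/\sigma$. Dividing $X$ and $K$ by $\sigma$, we may assume $\sigma=1$.

**The grids.** For $k\ge1$, cut each side of $T$ into $b^k$ equal intervals, assigning each cut point to the interval on its right. This gives nested partitions of $T$, with $b^{km}=e^{kh^2}$ cells at level $k$. Let $\pi_kx$ be the centre of the level-$k$ cell containing $x$. By (1), every point $y$ of that cell satisfies

$$d(y,\pi_kx)\le\frac{\sqrt m\,KD}{2b^k}\le\frac{b^{1-k}}4\le2^{-k-1}.\tag{5}$$

We start at level $\ell=\lceil t/h\rceil\ge1$ and define

$$W_\ell(x)=X(\pi_\ell x),\qquad W_k(x)=2^k\big(X(\pi_kx)-X(\pi_{k-1}x)\big)\quad\text{for }k>\ell.$$

Each $W_k(x)$ is a zero-mean Gaussian variable that depends on $x$ only through its level-$k$ cell. Its variance is at most 1. For $k=\ell$ this holds because $\sigma=1$. For $k>\ell$ it follows from (5) at level $k-1$, with $y=\pi_kx$.

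**The union bound.** Let $u_k=\sqrt{t^2+4kh^2}$, and let $B$ be the event that $W_k(x)>u_k$ for some $k\ge\ell$ and some $x\in T$. By (3),

$$P(B)\le\sum_{k\ge\ell}e^{kh^2}e^{-u_k^2/2}=e^{-t^2/2}\sum_{k\ge\ell}b^{-km}\le e^{-t^2/2}.$$

**The sum.** Since $\ell h\le t+h$, and $t\le(k-1)h$ for $k>\ell$, the thresholds satisfy

$$u_\ell^2\le t^2+4(t+h)h=(t+2h)^2,$$

$$u_k^2\le(k-1)^2h^2+4kh^2=(k+1)^2h^2\quad\text{for }k>\ell.$$

For each $x$, the series $\sum_k(X(x)-X(\pi_kx))^2$ has finite expectation by (5). Hence, almost surely, $X(\pi_kx)\to X(x)$ for every $x$ in the countable set $S$. Outside $B$ and a null set, telescoping then gives, for all $x\in S$,

$$X(x)=W_\ell(x)+\sum_{k>\ell}2^{-k}W_k(x)\le t+2h+h\sum_{k\ge2}\frac{k+1}{2^k}=t+4h.$$

This proves (4). ∎

The choice of $\ell$ is what replaces the Borell-TIS inequality. With a fixed starting level, the sum $\sum_{k>\ell}2^{-k}u_k$ would grow linearly in $t$, and the variance in the final exponent would be inflated. With $\ell=\lceil t/h\rceil$, this sum is at most $2h$ for every $t$.

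Inequality (4) also settles Problem 2. Theorem 2 of (Cardelli et al. 2019) is the case $c=12$ of the next result, whose short proof is in the Supplementary Materials.

**Theorem 2.** *Let $c\ge8$, and suppose that for every $i\in\{1,\dots,n\}$*

$$\bar\eta_i=\frac{\delta-\sup_{x\in T}\|\mu^o(x^*,x)\|_1}{n}-cJ^{(i)}>0.$$

*Then, with the same convention when $\xi^{(i)}=0$,*

$$\phi_2(x^*,T,\delta\mid\mathcal D)\le2\sum_{i=1}^ne^{-\bar\eta_i^2/(2\xi^{(i)})}.$$

### Constant Computation

The integral enters the proof only through the inequality $8J\ge4\sigma h$. Hence, when $\xi^{(i)}>0$, both theorems remain true with $cJ^{(i)}$ replaced by

$$4\sqrt{m\,\xi^{(i)}\ln\Big\lceil 2K^{(i)}D\sqrt{m/\xi^{(i)}}\,\Big\rceil}.\tag{6}$$

Evaluating (6) requires neither numerical integration nor a bound on $\Delta^{(i)}$.

**Example 2.** Let $m=2$, $\sqrt m\,KD=10\sigma$ and $\delta-\sup_{x\in T}\mu^o(x^*,x)=14\sigma$. Then $12J\ge6\sigma\sqrt{2\ln21}>14\sigma$, so the original theorem gives no guarantee. The term (6) equals $4\sigma\sqrt{2\ln20}<9.8\sigma$, which gives $\phi_1\le e^{-4.2^2/2}<2\cdot10^{-4}$.

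## Conclusion

We derived the robustness guarantees of Cardelli et al. from the scalar Gaussian tail bound and one union bound. Under the Lipschitz assumption (1), a grid adapted to the deviation is small enough for a union bound and fine enough that the remaining fluctuations cost only a fixed shift. Gaussian concentration and the general entropy bound can both be dispensed with, and the resulting guarantee is stronger than the original one.

## Supplementary Materials

### Proofs

**Proof of Theorem 2.** Let $a=\big(\delta-\sup_{x\in T}\|\mu^o(x^*,x)\|_1\big)/n$, so that $a\ge\bar\eta_i+8J^{(i)}$ for every $i$. Then

$$\begin{aligned}
\phi_2(x^*,T,\delta\mid\mathcal D)
&\le P\Big(\exists x\in S:\ \sum_{i=1}^n|X^{(i)}(x)|>na\Big)&&\text{(separability, triangle inequality)}\\
&\le\sum_{i=1}^nP\Big(\sup_{x\in S}|X^{(i)}(x)|>a\Big)&&\text{(some summand exceeds }a\text{)}\\
&\le2\sum_{i=1}^nP\Big(\sup_{x\in S}X^{(i)}(x)>\bar\eta_i+8J^{(i)}\Big)&&\text{(}X\text{ and }-X\text{ have the same law)}\\
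&\le2\sum_{i=1}^ne^{-\bar\eta_i^2/(2\xi^{(i)})}.
\end{aligned}$$

The last step applies (4) and $8J\ge4\sigma h$ to each component with $\xi^{(i)}>0$. Components with $\xi^{(i)}=0$ contribute zero. ∎
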